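\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bop}{\mathfrak{D}}
\newcommand{\GD}{\Gamma_{\mathrm{D}}}
\newcommand{\Ccs}{C^\infty_{c,\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
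\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Real}{Re}

\title[Error certification with zero-gradient outflow]{Error certification with zero-gradient outflow: Well-posedness, sharp growth bounds, and application to Navier--Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A common way to close an incompressible flow problem at an outlet is to set the normal derivative of the velocity to zero. This condition does not involve the pressure and yields no energy inequality. We develop a solution theory for it on bounded Lipschitz domains in two and three dimensions that end in a single straight duct with a flat, perpendicular outlet. The Stokes problem is uniquely solvable, but the $L^2$ norm of its solution operator is of exact order $t^{-1/4}$ as $t\to0$. Hence the solutions do not form a strongly continuous semigroup on $L^2$, and no convergent discretization has bounded growth constants in this norm. One additional axial derivative near the outlet restores an analytic semigroup, which is exponentially stable if the duct is long enough. We deduce an a posteriori error bound, applicable to physics-informed neural networks, whose constants depend only on the duct. For the Navier--Stokes equations we prove local well-posedness for regular data, and global existence for small data and long ducts. In two dimensions, we show that arbitrarily small initial energy can produce arbitrarily large energy in arbitrarily short time, without forcing or inflow.
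\end{abstract}

\maketitle

\section{Introduction}

An a posteriori error bound turns the residuals of an approximate solution into a bound on its distance from the exact one. Such bounds are of particular interest for \emph{physics-informed neural networks} (PINNs) \cite{RaiPK19}, whose training usually comes without a guarantee of accuracy. Hillebrecht and Unger \cite{HilU22} derive them from the growth bound
\begin{equation}\label{eq:C0}
	\|\calS(t)\|\le M\e^{\omega t}
\end{equation}
of the underlying semigroup. In \cite{HilU25} they recover $M$ and $\omega$ from convergent discretizations, and in \cite{HilU26} they estimate input-to-state stability gains of analytic semigroups in a similar way. These results presuppose that the problem generates a strongly continuous semigroup.

The main application in \cite{HilU25} is Stokes flow past a cylinder with a homogeneous Neumann condition for the velocity at the outlet. With the viscosity scaled to one, this is an instance of
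\begin{equation}\label{eq:stokes}
	\left\{\quad
	\begin{aligned}
		\partial_t u-\Delta u+\nabla p&=f,\quad \Div u=0 &&\text{in }(0,T)\times\Omega,\\
		u&=\bar u &&\text{on }(0,T)\times\GD,\\
		\partial_1u&=0 &&\text{on }(0,T)\times\Gamma,\\
		u&=u_0 &&\text{in }\{t=0\}\times\Omega.
	\end{aligned}\right.
\end{equation}
Throughout the paper, the geometry is as follows.

\begin{assumption}\label{ass:geometry}
	Let $d\in\{2,3\}$ and let $\Omega\subset\R^d$ be a bounded Lipschitz domain. There are $\ell>0$ and a bounded connected Lipschitz domain $\Sigma\subset\R^{d-1}$ such that
	\[
		\Omega\cap\{x_1>-\ell\}=Q\coloneqq(-\ell,0)\times\Sigma .
	\]
	The outlet is $\Gamma\coloneqq\{0\}\times\Sigma$, and $\GD\coloneqq\partial\Omega\setminus\Gamma$.
\end{assumption}

The \emph{zero-gradient} condition $\partial_1u=0$ is widely used in flow computations; we refer to \cite{SanG94} for a discussion of open boundary conditions and their difficulties. It differs from the do-nothing condition $\partial_1u-pe_1=0$ of \cite{HeyRT96}, for which the Stokes operator is self-adjoint. For \eqref{eq:stokes} with $f=0$ and $\bar u=0$, the formal energy balance is
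\[
	\frac12\frac{\mathrm d}{\mathrm dt}\|u\|_{L^2}^2+\|\nabla u\|_{L^2}^2=-\int_\Gamma p\,u_1,
\]
and nothing is prescribed for the pressure. The solution theories for energy-preserving \cite{BotKP13}, directional \cite{BraM14}, and dynamic \cite{BotKK17,FalSS26} conditions concern conditions that involve the pressure or prescribe the normal velocity. Artificial conditions containing normal derivatives have been analyzed for linearized model problems in \cite{HalS89,Joh93,Nor95}. We are not aware of an existence or stability theorem for \eqref{eq:stokes} on a bounded domain.

Our main result is that \eqref{eq:stokes} is uniquely solvable, and that \eqref{eq:C0} fails in $L^2$ by exactly a factor $t^{-1/4}$. The solution concept is given in Definition~\ref{def:weak}.

\begin{theorem}\label{thm:main}
	Let Assumption~\ref{ass:geometry} hold, and let $f=0$ and $\bar u=0$. For every smooth, compactly supported, solenoidal $u_0$, problem \eqref{eq:stokes} has a unique weak solution $\calS(t)u_0$. There are $c,M,t_0>0$ and $\omega\in\R$, depending only on $\Sigma$ and $\ell$, such that
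	\[
		c\,t^{-1/4}\le\sup_{u_0\ne0}\frac{\|\calS(t)u_0\|_{L^2}}{\|u_0\|_{L^2}}\le M\,t^{-1/4}\e^{\omega t}.
	\]
	The lower bound holds for $0<t\le t_0$ and the upper bound for all $t>0$.
\end{theorem}

The mechanism is easiest to see for $d=2$. By incompressibility, the transversal velocity satisfies both a Dirichlet and a Neumann condition on $\Gamma$. A disturbance of unit amplitude in a layer of width $\sqrt t$ can meet both conditions only with a pressure gradient of order $1/t$. This gradient accelerates the fluid outside the layer to unit speed.

In detail, we obtain the following results under Assumption~\ref{ass:geometry}.
\begin{enumerate}
	\item Theorems~\ref{thm:resolvent} and~\ref{thm:growth} give the solution theory for \eqref{eq:stokes}. The problem generates an analytic semigroup in a norm that contains $\partial_1u$ near the outlet. The semigroup is exponentially stable if $\ell$ exceeds a length that depends only on $\Sigma$.
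	\item Theorem~\ref{thm:lower} gives the lower bound. By Corollary~\ref{cor:discrete}, the $L^2$ growth constants of every convergent discretization are unbounded. In particular, no convergent scheme is energy stable.
	\item Theorem~\ref{thm:error} replaces the error bound of \cite{HilU25} by one with weakly singular kernels. Its constants do not depend on the inlet or on obstacles upstream of the duct.
	\item Theorem~\ref{thm:NS} establishes local well-posedness of the Navier--Stokes equations with zero-gradient outflow for regular data. For $d=2$, Theorem~\ref{thm:inflation} shows that small initial energy does not imply any bound on the energy at later times.
\end{enumerate}

Several of our tools are classical: differentiation in the normal direction to turn a Neumann condition into a Dirichlet condition, solenoidal boundary layer correctors \cite{Kat84}, Saint-Venant estimates in pipes \cite{HorW78}, and semigroups that are singular at $t=0$ \cite{DaP66}. The main new step is the test function \eqref{eq:layer}. It turns the outflow sideways within a thin layer and thereby controls the work of the unknown outlet pressure.

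\subsection*{Notation}
We write $x=(x_1,y)$ with $y\in\R^{d-1}$, and $u=(u_1,u_\perp)$ for the corresponding components of a vector field. A prime denotes the derivative of a function of one variable. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and those of $L^2(\Sigma)$ carry the subscript $\Sigma$. For a bounded Lipschitz domain $O$, the space $V(O)$ consists of the solenoidal fields in $H^1_0(O)$. The subspace $\Ccs(O)$ of smooth, compactly supported ones is dense in it \cite[Ch.~III]{Gal11}. We abbreviate $V\coloneqq V(\Omega)$. Spaces are complexified where resolvents occur. Unless stated otherwise, constants depend only on $\Sigma$ and $\ell$.

\section{Prerequisites}

We introduce the solution concept in Section~\ref{subsec:solution}. Section~\ref{subsec:local} provides two ways to localize a solenoidal field in the duct, neither of which brings in the pressure.

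\subsection{Function spaces and solution concept}\label{subsec:solution}
Fix $\vartheta\in C^\infty(\R;[0,1])$ with $\vartheta=0$ on $(-\infty,-\frac12]$ and $\vartheta=1$ on $[-\frac14,\infty)$. Set $\theta\coloneqq\vartheta(x_1/\ell)$, so that $\theta=1$ on $I\coloneqq(-\ell/4,0)$. We use the Hilbert spaces
\begin{align*}
	H_\theta&\coloneqq\{g\in L^2(\Omega)\mid\theta\partial_1g\in L^2(\Omega)\}, & \|g\|_\theta^2&\coloneqq\|g\|^2+\|\theta\partial_1g\|^2,\\
	\calZ&\coloneqq\{u\in H^1(\Omega)\mid\theta\partial_1u\in H^1(\Omega)\}, & \|u\|_\calZ^2&\coloneqq\|u\|_{H^1}^2+\|\theta\partial_1u\|_{H^1}^2,
\end{align*}
where the elements of $H_\theta$ may be vector or matrix valued. Then $H^2(\Omega)\subset\calZ$ and
\begin{equation}\label{eq:slices}
	\|\nabla u\|_\theta\le C\|u\|_\calZ,\qquad \sup_{x_1\in I}\|g(x_1)\|_\Sigma\le C\|g\|_\theta .
\end{equation}
The constraints in \eqref{eq:stokes} are collected in the operator
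\[
	\bop u\coloneqq\big(\Div u,\ u|_{\GD},\ \partial_1u|_\Gamma\big),\qquad u\in\calZ .
\]
Let $Y\coloneqq\ker\bop$, and let $X$ be the closure of $Y$ in $H_\theta$. We admit forces of the form $f+\Div F$ with $(f,F)\in\calF\coloneqq L^2(\Omega)\times H_\theta$. The Dirichlet data are given by a solenoidal field $\bar u\in W^{1,\infty}(0,T;\calZ)$ with $\partial_1\bar u|_\Gamma=0$.

\begin{definition}[Solution concept]\label{def:weak}
	Let $u_0\in L^2(\Omega)$ and $(f,F)\in L^1(0,T;\calF)$. A \emph{weak solution} of \eqref{eq:stokes} with force $(f,F)$ is a function $u\in\bar u+L^1(0,T;Y)$ such that
	\begin{equation}\label{eq:weak}
		(u(t),\varphi)+\int_0^t(\nabla u,\nabla\varphi)\dd s=(u_0,\varphi)+\int_0^t(f,\varphi)-(F,\nabla\varphi)\dd s
	\end{equation}
	for all $\varphi\in V$ and almost all $t\in(0,T)$.
\end{definition}

Every classical solution is a weak solution. The field $u-\bar u$ is a weak solution with zero Dirichlet data, initial value $u_0-\bar u(0)$, and force $(f-\partial_t\bar u,F+\nabla\bar u)$. It therefore suffices to treat $\bar u=0$.

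\subsection{Solenoidal localization in the duct}\label{subsec:local}
For $\lambda$ in the sector $\Lambda\coloneqq\{|\arg\lambda|\le3\pi/4\}\cup\{0\}$, put
\[
	a_\lambda(u,\varphi)\coloneqq\lambda(u,\varphi)+(\nabla u,\nabla\varphi),\qquad \|u\|_\lambda^2\coloneqq|\lambda|\|u\|^2+\|\nabla u\|^2 .
\]
Then $|a_\lambda(u,u)|\ge\frac13\|u\|_\lambda^2$. We write $\|u\|_{\lambda,J}$ if the integrals are restricted to $x_1\in J$. The analogous form and norm on $H^1_0(\Sigma)$ are denoted by $a^\Sigma_\lambda$ and $|\cdot|_\lambda$.

Let $\calV$ be the space of solenoidal fields in $H^1(\Omega)$ that vanish on $\GD$. Each $u\in\calV$ has zero flux, that is, $\int_\Sigma u_1(x_1,y)\dd y=0$ for $-\ell<x_1\le0$. Let $\calB$ be a bounded linear right inverse of $\Div_y$ from the mean-free functions in $L^2(\Sigma)$ to $H^1_0(\Sigma)$. It is given by integration for $d=2$ and by Bogovski\u{\i}'s theorem \cite[Thm.~III.3.1]{Gal11} for $d=3$. Poincar\'e's inequality gives $|\calB h|_\lambda\le C|h|_\lambda$ for mean-free $h\in H^1_0(\Sigma)$.

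For a smooth real function $\eta=\eta(x_1)$ that vanishes near $(-\infty,-\ell]$, define
\[
	E_\eta u\coloneqq\eta u-\eta'\,(0,\calB u_1),\qquad D_\eta u\coloneqq\eta\,\partial_1u+\eta'\,(0,u_\perp).
\]
Both fields are solenoidal if $u\in H^1(Q)$ is solenoidal, vanishes on the wall of the duct, and has zero flux. For such $u$ and every interval $J$, we have
\begin{equation}\label{eq:cutoff}
	\|E_\eta u\|_{\lambda,J}\le C\|u\|_{\lambda,J}.
\end{equation}
The constants in \eqref{eq:cutoff} and in \eqref{eq:commutator} below depend only on $\Sigma$ and $\|\eta\|_{C^2}$.

\begin{lemma}\label{lem:diff}
	Let $\lambda\in\Lambda$.
	\begin{enumerate}
		\item[(i)] If $u\in\calV$ and $\eta\partial_1u\in H^1(\Omega)$, then
		\begin{equation}\label{eq:commutator}
			|a_\lambda(D_\eta u,\varphi)+a_\lambda(u,D_\eta\varphi)|\le C\|u\|_{\lambda,\supp\eta'}\|\varphi\|_\lambda\qquad\text{for all }\varphi\in\Ccs(\Omega).
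		\end{equation}
		\item[(ii)] Let $J_0\Subset J$ be bounded intervals. Let $u\in H^1(J\times\Sigma)$ be solenoidal, vanish on $J\times\partial\Sigma$, and satisfy $a_\lambda(u,\varphi)=(f,\varphi)$ on $V(J\times\Sigma)$ for some $f\in L^2(J\times\Sigma)$. Then $\partial_1u\in H^1(J_0\times\Sigma)$ and
		\[
			\|\partial_1u\|_{\lambda,J_0}\le C\big(\|u\|_{\lambda,J}+\|f\|_{L^2(J\times\Sigma)}\big).
		\]
		If $f=0$, then $\|\partial_1^ju\|_{\lambda,J_0}\le C_j\|u\|_{\lambda,J}$ for all $j$. These constants depend on $J_0$ and $J$, but not on $\lambda$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Integration by parts gives $(\eta\partial_1u,\varphi)+(u,\eta\partial_1\varphi)=-(\eta'u,\varphi)$, and the same identity for $\nabla u$ and $\nabla\varphi$. Every other term in \eqref{eq:commutator} contains $\eta'$ or $\eta''$ and at most one derivative of each of $u$ and $\varphi$. The terms multiplied by $\lambda$ contain no derivative of $u$ or $\varphi$. Poincar\'e's inequality on $\Sigma$ now proves (i).

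	For (ii), mollify $u$ and $f$ in $x_1$, which preserves the equation on a slightly smaller interval. Choose $\eta\in C_c^\infty(J)$ with $\eta=1$ on $J_0$. For the mollified field, the computation in (i) yields
	\[
		|a_\lambda(D_\eta u,\varphi)|\le C\big(\|u\|_{\lambda,J}+\|f\|_{L^2(J\times\Sigma)}\big)\|\varphi\|_\lambda .
	\]
	By density we may take $\varphi=D_\eta u\in V(J\times\Sigma)$. Removing the mollification gives the first estimate. If $f=0$, then $\partial_1u$ satisfies the same hypotheses on smaller intervals, and we iterate.
\end{proof}

\section{Resolvent estimates, growth bounds, and error estimation}\label{sec:theory}

We begin with the resolvent problem: given $(f,F)\in\calF$, find $u\in Y$ with
\begin{equation}\label{eq:resolvent}
	a_\lambda(u,\varphi)=(f,\varphi)-(F,\nabla\varphi)\qquad\text{for all }\varphi\in V.
\end{equation}
The solution does not vanish on $\Gamma$, so it is not itself a test function. We denote it by $R_\lambda(f,F)$ and abbreviate $R_\lambda f\coloneqq R_\lambda(f,0)$.

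\begin{theorem}\label{thm:resolvent}
	There is $\lambda_0\ge1$, depending only on $\Sigma$ and $\ell$, such that \eqref{eq:resolvent} has a unique solution for all $(f,F)\in\calF$ and all $\lambda\in\Lambda$ with $|\lambda|\ge\lambda_0$. For these data and all $g\in H_\theta$,
	\begin{subequations}\label{eq:res}
	\begin{align}
		\|R_\lambda f\|&\le C|\lambda|^{-3/4}\|f\|,\label{eq:resA}\\
		\|R_\lambda g\|_\calZ+|\lambda|^{1/2}\|R_\lambda g\|_\theta&\le C|\lambda|^{-1/2}\|g\|_\theta,\label{eq:resB}\\
		\|R_\lambda(f,F)\|_\calZ+|\lambda|^{1/2}\|R_\lambda(f,F)\|_\theta&\le C\big(\|f\|+\|F\|_\theta\big).\label{eq:resC}
	\end{align}
	\end{subequations}
\end{theorem}

\begin{proof}
	Here we prove the estimates for an arbitrary solution, which gives uniqueness. Existence is shown in Appendix~\ref{app:existence}.

	Let $\eps\coloneqq|\lambda|^{-1/2}\le\min\{1,\ell/4\}$, and let $u\in Y$ solve \eqref{eq:resolvent} with force $(f+g,F)$. Then $D_\theta u\in V$. Put
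	\begin{align*}
		n&\coloneqq\|u\|_\lambda+\|D_\theta u\|_\lambda, & N_1&\coloneqq\|f\|+\eps\|g\|_\theta+\|F\|_\theta,\\
		m&\coloneqq\|u\|_\lambda+\eps^{1/2}n, & N_0&\coloneqq\eps^{1/2}\|f\|+\eps\|g\|_\theta+\|F\|_\theta .
	\end{align*}

	\emph{Step 1: the differentiated equation.} For $\varphi\in\Ccs(\Omega)$, test \eqref{eq:resolvent} with $D_\theta\varphi$. Integrating by parts in $x_1$ in the terms with $g$ and $F$, we find $|a_\lambda(u,D_\theta\varphi)|\le CN_1\|\varphi\|_\lambda$. By \eqref{eq:commutator}, this bounds $a_\lambda(D_\theta u,\varphi)$. The bound extends to $\varphi=D_\theta u$ by density and gives
	\begin{equation}\label{eq:step1}
		n\le C\big(\|u\|_\lambda+N_1\big).
	\end{equation}

	\emph{Step 2: the values at the outlet.} On $I\times\Sigma$ we have $\partial_1u=D_\theta u$. Hence $u\in H^1(I;H^1_0(\Sigma))\cap H^2(I;L^2(\Sigma))$. Since $\partial_1u(0)=0$, it follows for $-\eps\le x_1\le0$ that
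	\begin{equation}\label{eq:near}
		|u(x_1)|_\lambda\le Cn,\qquad|u(x_1)-u(0)|_\lambda\le\eps^{1/2}n,\qquad\|\partial_1u(x_1)\|_\Sigma\le\eps^{1/2}n .
	\end{equation}
	Moreover, $\Div_yu_\perp(0)=-\partial_1u_1(0)=0$. Thus $u_\perp(0)\in V(\Sigma)$, where $V(\Sigma)=\{0\}$ if $d=2$.

	For $s\in I$, incompressibility gives $u_1(0)=u_1(s)-\Div_y\int_s^0u_\perp\dd x_1$. Therefore the field
	\[
		b_0\coloneqq\frac1{|I|}\int_I\Big(\calB u_1(s)-\int_s^0u_\perp\dd x_1\Big)\dd s\in H^1_0(\Sigma)
	\]
	satisfies $\Div_yb_0=u_1(0)$ and $|b_0|_\lambda\le C\|u\|_\lambda$. By the Lax--Milgram lemma, there is $b\in b_0+V(\Sigma)$ with $a_\lambda^\Sigma(\xi,b)=0$ for all $\xi\in V(\Sigma)$. It satisfies
	\begin{equation}\label{eq:b}
		\Div_yb=u_1(0),\qquad a^\Sigma_\lambda(u_\perp(0),b)=0,\qquad|b|_\lambda\le C\|u\|_\lambda .
	\end{equation}

	\emph{Step 3: the layer.} With $\rho\coloneqq\vartheta(x_1/\eps)$, define
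	\begin{equation}\label{eq:layer}
		L\coloneqq\rho\,u(0)-\rho'\,(0,b).
	\end{equation}
	This field is solenoidal and agrees with $u$ on $\partial\Omega$, so $u-L\in V$. From \eqref{eq:near}, \eqref{eq:b}, and $\|\cdot\|_\Sigma\le\eps|\cdot|_\lambda$, we obtain
	\begin{equation}\label{eq:layersize}
		\int_I|L(x_1)|_\lambda\dd x_1\le Cm,\qquad\|L\|\le C\eps^{1/2}m .
	\end{equation}
	The orthogonality in \eqref{eq:b} allows us to write
	\begin{align*}
		a_\lambda(u,L)={}&\int_I\rho\,a^\Sigma_\lambda\big(u(x_1),u(0)\big)\dd x_1-\int_I\rho'\,a^\Sigma_\lambda\big(u_\perp(x_1)-u_\perp(0),b\big)\dd x_1\\
		&+\int_I\rho'\big(\partial_1u(x_1),u(0)\big)_\Sigma\dd x_1-\int_I\rho''\big(\partial_1u_\perp(x_1),b\big)_\Sigma\dd x_1 .
	\end{align*}
	Up to constants, the four terms are bounded by $\eps n^2$, $\eps^{1/2}n\|u\|_\lambda$, $\eps^{3/2}n^2$, and $\eps^{1/2}n\|u\|_\lambda$. Hence
	\begin{equation}\label{eq:work}
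		|a_\lambda(u,L)|\le C\eps^{1/2}nm .
	\end{equation}

	\emph{Step 4: the force.} By \eqref{eq:slices} and \eqref{eq:layersize},
	\[
		|(f,u-L)|\le C\eps^{1/2}\|f\|m,\qquad|(g,u-L)|\le C\eps\|g\|_\theta m .
	\]
	In the same way, $(F,\nabla u)$ and the part of $(F,\nabla L)$ that contains $\nabla_yL$ are bounded by $C\|F\|_\theta m$. The remaining part is
	\[
		(Fe_1,\partial_1L)=\big(F(0)e_1,u(0)\big)_\Sigma-(\partial_1Fe_1,L),
	\]
	and it obeys the same bound.

	\emph{Step 5: conclusion.} We have $a_\lambda(u,u)=a_\lambda(u,L)+a_\lambda(u,u-L)$, and the last term is given by \eqref{eq:resolvent}. Steps~3 and~4 yield $\|u\|_\lambda^2\le C(\eps^{1/2}n+N_0)m$. Since $\eps n^2\le\eps^{1/2}nm$, the same bound holds for $m^2$. Thus
	\[
		\|u\|_\lambda\le m\le C\big(\eps^{1/2}n+N_0\big).
	\]
	For small $\eps$, inserting this in \eqref{eq:step1} gives $n\le CN_1$, and then $\|u\|_\lambda\le CN_0$. Finally, $\|u\|\le\eps\|u\|_\lambda$ and $\|u\|_\calZ+\eps^{-1}\|u\|_\theta\le Cn$, which proves \eqref{eq:res}.
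\end{proof}

For any $\lambda\in\mathbb C$, problem \eqref{eq:resolvent} is equivalent to $u=R_{\lambda_0}(f+(\lambda_0-\lambda)u,F)$, and $R_{\lambda_0}$ is compact on $L^2(\Omega)$. By the Fredholm alternative, $R_\lambda\colon\calF\to Y$ exists and is holomorphic outside a discrete set of \emph{eigenvalues}, at which the homogeneous problem has a nonzero solution. For $t>0$ we define
\begin{equation}\label{eq:contour}
	\calS(t)\coloneqq\frac1{2\pi\mathrm i}\int_\gamma\e^{\lambda t}R_\lambda\dd\lambda\colon\ \calF\to Y,
\end{equation}
where $\gamma$ is the upward oriented boundary of $\{\lambda\in\Lambda\mid|\lambda|\ge\lambda_0\}$. Again, $\calS(t)f$ stands for $\calS(t)(f,0)$.

\begin{theorem}\label{thm:growth}
	The family \eqref{eq:contour} has the following properties.
	\begin{enumerate}
		\item[(i)] There are $M\ge1$ and $\omega\in\R$, depending only on $\Sigma$ and $\ell$, such that for all $t>0$, $(f,F)\in\calF$, $g\in H_\theta$, and $v\in Y$,
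		\begin{subequations}\label{eq:S}
		\begin{align}
			\|\calS(t)f\|&\le Mt^{-1/4}\e^{\omega t}\|f\|,\label{eq:SA}\\
			\|\calS(t)g\|_\theta+t^{1/2}\|\calS(t)g\|_\calZ&\le M\e^{\omega t}\|g\|_\theta,\label{eq:SB}\\
			\|\calS(t)(f,F)\|_\theta&\le Mt^{-1/2}\e^{\omega t}\big(\|f\|+\|F\|_\theta\big),\label{eq:SC}\\
			\|\calS(t)v\|_\calZ&\le M\e^{\omega t}\|v\|_\calZ .\label{eq:SD}
		\end{align}
		\end{subequations}
		\item[(ii)] The restriction of $\calS$ to $X$ is a strongly continuous analytic semigroup.
		\item[(iii)] Let $\bar u=0$. Every weak solution satisfies
		\begin{equation}\label{eq:duhamel}
			u(t)=\calS(t)u_0+\int_0^t\calS(t-s)\big(f(s),F(s)\big)\dd s
		\end{equation}
		for almost all $t$. If $u_0\in H_\theta$ and $(f,F)\in L^2(0,T;\calF)$, then \eqref{eq:duhamel} defines a weak solution.
		\item[(iv)] There is $\ell_0$, depending only on $\Sigma$, such that for $\ell\ge\ell_0$ the sector $\Lambda$ contains no eigenvalue. In this case \eqref{eq:S} holds with some $\omega<0$, where $M$ and $\omega$ may now depend on $\Omega$.
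	\end{enumerate}
\end{theorem}

\begin{proof}
	We treat the four statements in turn.

	(i) For $v\in Y$, uniqueness in \eqref{eq:resolvent} gives $\lambda R_\lambda v=v+R_\lambda(0,\nabla v)$. By \eqref{eq:resC} and \eqref{eq:slices},
	\begin{equation}\label{eq:resY}
		\|\lambda R_\lambda v\|_\calZ\le C\|v\|_\calZ,\qquad\|\lambda R_\lambda v-v\|_\theta\le C|\lambda|^{-1/2}\|v\|_\calZ .
	\end{equation}
	Now move the circular part of $\gamma$ to the radius $\max\{\lambda_0,1/t\}$. A resolvent bound $C|\lambda|^{-\alpha}$ then yields the bound $Ct^{\alpha-1}$ for $\calS(t)$ if $t\le1/\lambda_0$, and $C\e^{\lambda_0t}$ otherwise. Hence \eqref{eq:S} follows from \eqref{eq:res} and \eqref{eq:resY} with $\omega=2\lambda_0$. If $\alpha>0$, then Fubini's theorem and Cauchy's formula also show that $R_\lambda$ is the Laplace transform of $\calS$ in the corresponding operator norm.

	(ii) The operators $R_\lambda|_X$ satisfy the resolvent identity. By \eqref{eq:resB}, the operators $\lambda R_\lambda|_X$ are uniformly bounded for $\lambda\in\Lambda$ with $|\lambda|\ge\lambda_0$. By \eqref{eq:resY} and density, they converge strongly to the identity as $\lambda\to\infty$. Thus $R_\lambda|_X$ is the resolvent of a densely defined sectorial operator, and \eqref{eq:contour} is the analytic semigroup it generates \cite[Sec.~1.9 and~2.5]{Paz83}.

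	(iii) Let $u$ be a weak solution and $0<T_0<T$. Choose $\chi\in C^1_c([0,T))$ with $\chi=1$ on $[0,T_0]$. By \eqref{eq:weak} and uniqueness in \eqref{eq:resolvent}, the Laplace transforms satisfy
	\[
		\widehat{\chi u}=R_\lambda\big(u_0+\widehat{\chi f}+\widehat{\chi'u},\ \widehat{\chi F}\big)
	\]
	for large real $\lambda$. Inverting the transform gives \eqref{eq:duhamel} on $(0,T_0)$, since $\chi'$ vanishes there.

	Conversely, extend the force by zero and define $u$ by \eqref{eq:duhamel}. The first term is locally integrable with values in $Y$ by \eqref{eq:SB}. The transform of the second term is $R_\lambda(\hat f,\hat F)$. By \eqref{eq:resC} and the Paley--Wiener theorem, this term lies in an exponentially weighted space $L^2(0,\infty;Y)$. The equation \eqref{eq:resolvent} for $\hat u=R_\lambda(u_0+\hat f,\hat F)$, divided by $\lambda$, is the transform of \eqref{eq:weak}.

	(iv) In this part, $C$ depends only on $\Sigma$. Let $\lambda\in\Lambda$ and let $u\in Y$ satisfy $a_\lambda(u,\cdot)=0$ on $V$. Put
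	\[
		e_j\coloneqq\|u\|^2_{\lambda,(-\infty,-j)},\qquad\eta_j\coloneqq\vartheta(x_1+j),
	\]
	for integers $0\le j\le N$, where $1\le N\le\ell-1$. The test function $u-E_{\eta_j}u\in V$ equals $u$ for $x_1<-j-1$ and vanishes for $x_1>-j$. By \eqref{eq:cutoff}, it gives $e_{j+1}\le C(e_j-e_{j+1})$. Hence $e_j\le\kappa^je_0$ with $\kappa<1$ depending only on $\Sigma$.

	By Lemma~\ref{lem:diff}\,(ii), we have $D_{\eta_N}u\in V$. Then \eqref{eq:commutator} yields $\|\partial_1u\|^2_{\lambda,(-N,0)}\le Ce_N$. The fundamental theorem of calculus in $x_1$, applied to $u$ and $\nabla u$, now gives
	\[
		e_0\le e_N+2Ne_{N-1}+2N^2\|\partial_1u\|^2_{\lambda,(-N,0)}\le CN^2\kappa^{N-1}e_0 .
	\]
	Choose $N$ with $CN^2\kappa^{N-1}<1$ and set $\ell_0\coloneqq N+1$. Then $u=0$ whenever $\ell\ge\ell_0$.

	Since $0\in\Lambda$ and the eigenvalues are discrete, a small disc around the origin is also free of eigenvalues. We may therefore move $\gamma$ into the open left half-plane. This shows that the norm of $\calS(t)\colon\calF\to Y$ decays exponentially for $t\ge1$.
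\end{proof}

We next show that \eqref{eq:SA} cannot be improved. Together with Theorem~\ref{thm:growth}, the following result proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
	There are $c,C,t_0>0$ such that for every $0<\tau\le t_0$ some $u_0\in\Ccs(\Omega)$ satisfies
	\[
		\|u_0\|_{L^q}\le C\tau^{1/(2q)}\quad\text{for all }1\le q<\infty,\qquad\|\calS(\tau)u_0\|_{L^1(Q)}\ge c .
	\]
\end{theorem}

\begin{proof}
	Let $\eps\coloneqq\sqrt\tau$ be small. Fix a real nonzero $\beta\in C_c^\infty(\Sigma)$. For a function $\Theta$ of $x_1$, the field
	\[
		\Phi[\Theta]\coloneqq\big(\Theta\,\Delta_y\beta,\ -\Theta'\,\nabla_y\beta\big)
	\]
	is solenoidal. Fix a nonzero $\Psi\in C_c^\infty((-1,0))$ with $\Psi\ge0$, and set $u_0\coloneqq\Phi[\eps\Psi(\cdot/\eps)]$. This field is bounded uniformly in $\eps$ and supported in a layer of width $\eps$, which gives the $L^q$ bounds. Moreover, $\|u_0\|_\theta\le C\eps^{-1/2}$.

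	Let $u(t)\coloneqq\calS(t)u_0$, and let $W\coloneqq\partial_1u$ on $I\times\Sigma$. By Theorem~\ref{thm:growth}, $W$ is continuous on $[0,\tau]$ with values in $L^2(I\times\Sigma)$, and its norm is at most $C\eps^{-1/2}$. For $t>0$, it vanishes on $\Gamma$. Testing the equation for $u$ with $\partial_1\varphi$ and using density, we find
	\begin{equation}\label{eq:W}
		(\partial_tW,\varphi)+(\nabla W,\nabla\varphi)=0\qquad\text{for all }\varphi\in V(I\times\Sigma).
	\end{equation}

	We test \eqref{eq:W} with an approximate solution of the backward equation. Let $\eta\coloneqq\vartheta(4x_1/\ell)$ and
	\[
		h(x_1,s)\coloneqq\int_0^{x_1}\erf\Big(\frac{-\xi}{2\sqrt s}\Big)\dd\xi,\qquad\varphi(t)\coloneqq\Phi\big[\eta\,h(\cdot,\tau-t)\big].
	\]
	Since $h=\partial_1h=0$ at $x_1=0$, we have $\varphi(t)\in V(I\times\Sigma)$ for $t<\tau$. A direct computation gives $\partial_sh-\partial_1^2h=(\pi s)^{-1/2}$. The functions $h$ and $\partial_1h$ are bounded on $I$, and $\partial_1^2h$ is bounded on $\supp\eta'$, uniformly in $s$. Hence $\|\partial_t\varphi+\Delta\varphi\|\le C(\tau-t)^{-1/2}$. Since $W$ vanishes on $\Gamma$, equation \eqref{eq:W} gives $\frac{\mathrm d}{\mathrm dt}(W,\varphi)=(W,\partial_t\varphi+\Delta\varphi)$. Therefore
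	\begin{equation}\label{eq:pairing}
		\big|(W(\tau),\varphi(\tau))-(W(0),\varphi(0))\big|\le C\eps^{-1/2}\sqrt\tau=C\eps^{1/2},
	\end{equation}
	where $\varphi(\tau)=\Phi[x_1\eta]$ is the $L^2$ limit of $\varphi(t)$.

	On $\Gamma$, we have $\varphi(\tau)=(0,-\nabla_y\beta)$, while $u_\perp(\tau)$ is solenoidal in $y$. Integration by parts in $x_1$ thus produces no boundary term, and
	\[
		|(W(\tau),\varphi(\tau))|=|(u(\tau),\partial_1\varphi(\tau))|\le C\|u(\tau)\|_{L^1(Q)} .
	\]
	At the initial time,
	\begin{align*}
		(W(0),\varphi(0))&=\|\nabla_y\beta\|_\Sigma^2\int_{-1}^0\Psi''(\xi)\erf(-\xi/2)\dd\xi+O(\eps^2)\\
		&=\frac{\|\nabla_y\beta\|_\Sigma^2}{2\sqrt\pi}\int_{-1}^0\Psi(\xi)\,\xi\,\e^{-\xi^2/4}\dd\xi+O(\eps^2).
	\end{align*}
	The last integral is negative and independent of $\eps$, so \eqref{eq:pairing} proves the claim.
\end{proof}

Strongly continuous semigroups are bounded near $t=0$. Consequently, for $1\le q<\infty$, no such semigroup on a closed subspace of $L^q(\Omega)$ containing $\Ccs(\Omega)$ has the weak solutions from these data as its orbits. The obstruction is inherited by every convergent scheme, in particular by those in the approximation setting of \cite{HilU25}.

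\begin{corollary}\label{cor:discrete}
	Let $Z_n$ be normed spaces. Let $\mathcal P_n\colon\Ccs(\Omega)\to Z_n$ and $\mathcal E_n\colon Z_n\to L^2(\Omega)$ be linear, with norms at most $\mu_{\mathrm p}$ and $\mu_{\mathrm e}$ with respect to the $L^2$ norm. Suppose that linear operators $\calS_n(t)$ on $Z_n$ satisfy $\mathcal E_n\calS_n(t)\mathcal P_nu_0\to\calS(t)u_0$ in $L^2(\Omega)$ for all $t>0$ and $u_0\in\Ccs(\Omega)$. If $\|\calS_n(t)\|\le M_n\e^{\omega_nt}$ and $\sup_n\omega_n<\infty$, then $M_n\to\infty$.
\end{corollary}

\begin{proof}
	With $\omega^\star\coloneqq\sup_n\omega_n$, Theorem~\ref{thm:main} gives $\mu_{\mathrm p}\mu_{\mathrm e}\e^{\omega^\star t}\liminf_nM_n\ge ct^{-1/4}$ for every $t\le t_0$. Let $t\to0$.
\end{proof}

Certification remains possible because the singularities in \eqref{eq:S} are integrable. Let $u$ be a weak solution of \eqref{eq:stokes} with force $f$. Consider an approximation $\tilde u\in W^{1,1}(0,T;\calZ)$ with pressure $\tilde p$ and residuals
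\[
	\delta\coloneqq\partial_t\tilde u-\Delta\tilde u+\nabla\tilde p-f,\qquad\delta_0\coloneqq\tilde u(0)-u_0,\qquad\delta_{\mathrm b}\coloneqq\bop(\tilde u-\bar u),
\]
and assume $\delta\in L^1(0,T;L^2(\Omega))$. Every network with a smooth activation function qualifies. The residual $\delta_{\mathrm b}$ comprises the errors in the divergence, the Dirichlet condition, and the outlet condition. As in \cite{HilU25}, we remove it by Fattorini's substitution \cite{Fat68}.

\begin{theorem}\label{thm:error}
	Let $w\in W^{1,1}(0,T;\calZ)$ be any field with $\bop w=\delta_{\mathrm b}$. With $M$ and $\omega$ from Theorem~\ref{thm:growth}, we have for almost all $t\in(0,T)$
	\begin{multline*}
		\|\tilde u(t)-u(t)\|\le\|w(t)\|+Mt^{-1/4}\e^{\omega t}\|\delta_0-w(0)\|\\
		+M\int_0^t\e^{\omega(t-s)}\left(\frac{\|\delta(s)-\partial_tw(s)\|}{(t-s)^{1/4}}+\frac{\|\nabla w(s)\|_\theta}{(t-s)^{1/2}}\right)\mathrm ds .
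	\end{multline*}
	If $u_0\in H_\theta$, then the second term on the right may be replaced by $M\e^{\omega t}\|\delta_0-w(0)\|_\theta$.
\end{theorem}

\begin{proof}
	The field $\tilde u-u-w$ is a weak solution with zero Dirichlet data, initial value $\delta_0-w(0)$, and force $(\delta-\partial_tw,\nabla w)$. The claim follows from \eqref{eq:duhamel} and \eqref{eq:S}.
\end{proof}

\begin{remark}
	An admissible $w$ that depends only on $\delta_{\mathrm b}$ always exists. Equip the range of $\bop$ with the quotient norm. The solution of minimal $\calZ$ norm then defines a linear isometric right inverse $\bop_0$, and one may take $w=\bop_0\delta_{\mathrm b}$.
\end{remark}

\begin{remark}\label{rem:loss}
	Suppose that $\delta_{\mathrm b}=0$. Since $t^{-1/4}$ is locally square integrable, Theorem~\ref{thm:error} gives, with $C$ depending also on $T$,
	\begin{align*}
		\|\tilde u-u\|_{L^2(0,T;L^2)}&\le C\big(\|\delta_0\|+\|\delta\|_{L^2(0,T;L^2)}\big),\\
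		\|\tilde u-u\|_{L^\infty(0,T;L^2)}&\le C\big(\|\delta_0\|_\theta+\|\delta\|_{L^2(0,T;L^2)}\big).
	\end{align*}
	The second bound is false with $\|\delta_0\|$ in place of $\|\delta_0\|_\theta$: take $\tilde u=0$ and $u$ from Theorem~\ref{thm:lower}. For a bound that is uniform in time, it thus suffices to add the axial derivative of the initial residual near the outlet to the mean-square loss.
\end{remark}

\section{Applications}

We first return to the example that motivated this work and then turn to the nonlinear equations.

\subsection{Stokes flow around a cylinder}\label{subsec:cylinder}
The domain in \cite{HilU25} is the rectangle $(0,1.2)\times(0,0.41)$ without the disc of radius $0.05$ centered at $(0.2,0.2)$. After a translation, it satisfies Assumption~\ref{ass:geometry} with $\ell=0.95$ and $\Sigma=(0,0.41)$. The viscosity is removed by rescaling time. We obtain a smooth field $\bar u$ from the stream function of the parabolic inflow profile, modified so that it is constant near the cylinder.

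In that paper, the outlet term of the loss and the discrete Neumann operator both contain only the axial derivative of the velocity. (The loss term has weight zero in the reported run.) The constants are estimated with the incompressibility projection omitted, which leads to $M_n=1$ for all $n$.

By Theorem~\ref{thm:main}, no finite $M$ is valid in \eqref{eq:C0} for this incompressible problem in $L^2$. By Corollary~\ref{cor:discrete}, discretizations with $M_n=1$ and bounded $\omega_n$ cannot converge to it. The abstract theorems of \cite{HilU25} are unaffected, but their hypothesis fails for this example. The problem does have a unique weak solution by Theorem~\ref{thm:growth}, and Theorem~\ref{thm:error} provides an error bound whose constants do not involve the cylinder.

\subsection{Navier--Stokes flow}
In this subsection, constants may depend on $\Omega$. Let
\[
	\calZ_4\coloneqq\{u\in L^4(\Omega)\mid\theta\partial_1u\in L^4(\Omega)\}
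\]
with its natural norm. The inequalities of Gagliardo--Nirenberg and H\"older give
\begin{equation}\label{eq:product}
	\|u\|_{\calZ_4}\le C\|u\|_\theta^{1-d/4}\|u\|_\calZ^{d/4},\qquad\|u\otimes v\|_\theta\le C\|u\|_{\calZ_4}\|v\|_{\calZ_4}.
\end{equation}
By \eqref{eq:resC}, the norm of $R_\lambda\colon\calF\to\calZ_4$ is therefore at most $C|\lambda|^{-1/2+d/8}$. As in the proof of Theorem~\ref{thm:growth}, we deduce
\begin{equation}\label{eq:S4}
	\|\calS(t)(f,F)\|_{\calZ_4}\le Ct^{-1/2-d/8}\e^{\omega t}\big(\|f\|+\|F\|_\theta\big),
\end{equation}
with $\omega<0$ if $\ell\ge\ell_0$. A \emph{Navier--Stokes solution with zero-gradient outflow} is a real field $u\in L^\infty(0,T;\calZ_4)$ that is a weak solution of \eqref{eq:stokes} with force $(f,-u\otimes u)$.

\begin{theorem}\label{thm:NS}
	Let $d\in\{2,3\}$ and $f\in L^\infty(0,\infty;L^2(\Omega))$. Let $\bar u\in W^{1,\infty}(0,\infty;\calZ)$ be solenoidal with $\partial_1\bar u|_\Gamma=0$, and let $u_0\in\bar u(0)+Y$.
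	\begin{enumerate}
		\item[(i)] For some $T>0$, there is a unique Navier--Stokes solution with zero-gradient outflow on $(0,T)$. The map $u_0\mapsto u$ is locally Lipschitz continuous from $\bar u(0)+Y$ to $L^\infty(0,T;\calZ_4)$.
		\item[(ii)] If $\ell\ge\ell_0$, and if $\|u_0\|_\calZ$ and the above norms of $f$ and $\bar u$ are small enough, then the solution exists for all times and is bounded in $\calZ_4$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	We follow the fixed point approach of \cite{FujK64}. By Theorem~\ref{thm:growth}\,(iii), the solutions are exactly the fixed points in $L^\infty(0,T;\calZ_4)$ of $u=u^{\mathrm{lin}}-B(u,u)$, where
	\begin{align*}
		u^{\mathrm{lin}}(t)&\coloneqq\bar u(t)+\calS(t)\big(u_0-\bar u(0)\big)+\int_0^t\calS(t-s)\big(f-\partial_t\bar u,\nabla\bar u\big)\dd s,\\
		B(u,v)(t)&\coloneqq\int_0^t\calS(t-s)(0,u\otimes v)\dd s .
	\end{align*}
	By \eqref{eq:SD} and \eqref{eq:S4}, the norm of $u^{\mathrm{lin}}$ is bounded by a multiple of the norms of the data. By \eqref{eq:product} and \eqref{eq:S4}, the norm of $B$ is at most $C\int_0^Tt^{-1/2-d/8}\e^{\omega t}\dd t$. This tends to zero with $T$, because $\frac12+\frac d8<1$.

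	The contraction principle gives existence and Lipschitz dependence. The same estimate, applied on consecutive short intervals, gives uniqueness. If $\omega<0$, then both bounds are uniform in $T$, and the map is a contraction on $(0,\infty)$ for small data.
\end{proof}

With no-slip conditions on the whole boundary, the kinetic energy of an unforced flow does not increase. With zero-gradient outflow, it can become arbitrarily large.

\begin{theorem}\label{thm:inflation}
	Let $d=2$, $f=0$, and $\bar u=0$. For every $K>0$, there are $u_0\in\Ccs(\Omega)$ and $0<\tau\le1/K$ such that the Navier--Stokes solution with zero-gradient outflow exists on $[0,\tau]$, is continuous with values in $L^2(\Omega)$, and satisfies
	\[
		\|u_0\|\le1/K,\qquad\|u(\tau)\|\ge K .
	\]
\end{theorem}

\begin{proof}
	We construct an approximate Stokes solution and then correct a large multiple of it. Assume $0\in\Sigma$. For small $\eps>0$, put $\tau\coloneqq\eps^2$ and $k\coloneqq\eps^{-1/10}$.

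	\emph{Step 1: the approximate solution.} The function
	\[
		\phi(x_1,y)\coloneqq k^{-1}\Real\big(1-k(x_1+\mathrm iy)\big)^{-20}
	\]
	is harmonic for $x_1<1/k$. For $x_1\le0$, it satisfies $|\nabla^j\phi|\le C_jk^{j-1}$, and $|\nabla^j\phi|\le C_jk^{-21}$ outside any fixed neighborhood of the origin.

	Let $H(\xi,s)$ be the bounded solution of $\partial_sH=\partial_\xi^2H$ on $\R$ with a nonzero, odd initial value in $C_c^\infty(\R\setminus\{0\})$ that is nonnegative for $\xi>0$. Then $\alpha(s)\coloneqq\partial_\xi H(0,s)$ is smooth, $\alpha(0)=0$, and $\alpha(1)>0$. With $s\coloneqq t/\eps^2$ and $\rho\coloneqq\vartheta(x_1/\eps)$, define
	\[
		\psi\coloneqq\alpha(s)\,\phi-\tfrac12\alpha(s)\,x_1^2\,\rho\,\partial_1^2\phi(0,y)-\eps H(x_1/\eps,s)\,\partial_1\phi(0,y).
	\]
	Since $H$ is odd in $\xi$, we have $\partial_1\psi=\partial_1^2\psi=0$ at $x_1=0$. Let $\eta\coloneqq\vartheta(4x_1/\ell)$, and let $\sigma\in C_c^\infty(\Sigma)$ equal one near $0$. Set $z\coloneqq\curl(\eta\sigma\psi)$, where $\curl=(\partial_y,-\partial_1)$.

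	The field $z$ is smooth, takes values in $Y$, and vanishes for $x_1\le-\ell/4$. Moreover, $z(0)\in\Ccs(\Omega)$. The last two terms of $\psi$ contribute $O(\eps^{1/2})$ to $\|z\|$, whereas $\nabla\phi$ has $L^2$ norm $c/k$ on $\Omega\cap\{|x|<1/k\}$. Thus, for $0\le t\le\tau$,
	\begin{equation}\label{eq:z}
		\|z(0)\|\le C\eps^{1/2},\qquad\|z(\tau)\|\ge\frac ck,\qquad|z|\le C,\qquad\int_I\sup_y|\nabla z|^2\dd x_1\le\frac C\eps .
	\end{equation}

	We claim that $\partial_tz-\Delta z$ is the sum of a gradient and a field $r$ with $\|r\|\le Ck\eps^{-1/2}$. We check the three terms of $\psi$ separately.
	\begin{itemize}
		\item The field $\curl\phi$ is a harmonic gradient on the half-plane. The first term therefore contributes only the cutoff error $O(\eps^{-2}k^{-21})=O(1)$.
		\item The second term contributes $O(k/\eps)$ pointwise, on a layer of width $\eps$.
		\item The third term is annihilated by $\partial_t-\partial_1^2$. Its contribution has norm $O(k^2\eps^{1/2})$, including the exponentially small error from $\eta$.
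	\end{itemize}

	\emph{Step 2: the correction.} The field $u=k^2z+v$ is a Navier--Stokes solution with $u_0=k^2z(0)$ if $v\in L^\infty(0,\tau;\calZ_4)$ is a fixed point of
	\[
		\mathcal T(v)(t)\coloneqq-\int_0^t\calS(t-t')\Big(k^2r+k^4(z\cdot\nabla)z,\ \ k^2(z\otimes v+v\otimes z)+v\otimes v\Big)\dd t' .
	\]
	We use the norm $\|v\|_*\coloneqq\sup_{t\le\tau}\big(\|v\|_\theta+\eps^{1/2}\|v\|_{\calZ_4}\big)$. By \eqref{eq:SC} and \eqref{eq:S4}, convolution with $\calS$ maps $L^\infty(0,\tau;\calF)$ into this space with norm at most $C\eps$. By \eqref{eq:z}, \eqref{eq:slices}, and \eqref{eq:product},
	\[
		\|(z\cdot\nabla)z\|\le C\eps^{-1/2},\qquad\|z\otimes v\|_\theta\le C\eps^{-1/2}\|v\|_*,\qquad\|v\otimes\tilde v\|_\theta\le C\eps^{-1}\|v\|_*\|\tilde v\|_* .
	\]
	The constant, linear, and bilinear parts of $\mathcal T$ therefore have norms at most
	\[
		Ck^4\eps^{1/2}=C\eps^{1/10},\qquad Ck^2\eps^{1/2}=C\eps^{3/10},\qquad\text{and}\qquad C,
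	\]
	respectively. For small $\eps$, there is a fixed point with $\|v\|_*\le C\eps^{1/10}$. It is continuous in time, being the convolution of an integrable kernel with a bounded function. By \eqref{eq:z}, we obtain $\|u_0\|\le C\eps^{3/10}$ and $\|u(\tau)\|\ge c\eps^{-1/10}$.
\end{proof}

\section{Discussion}

For domains that end in a straight duct, the zero-gradient outflow condition determines the Stokes flow uniquely, but it amplifies the $L^2$ norm by a factor of exact order $t^{-1/4}$. The amplification belongs to the continuous problem, so no convergent discretization can avoid it. It is weak enough to allow residual-based error bounds and a local theory for the Navier--Stokes equations. It also shows that growth constants computed without the incompressibility constraint need not be valid for the constrained problem.

Our results have several limitations. The constants $M$, $\omega$, and $\ell_0$ come from energy estimates in the duct, but we have not evaluated them numerically. In particular, we do not claim exponential stability for the geometry of Section~\ref{subsec:cylinder}, and we do not know whether obstacles close to the outlet can create unstable eigenvalues. Theorem~\ref{thm:error} still contains the time derivative of the lifted constraint residual. The proofs use that there is a single flat outlet perpendicular to the walls.

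Finally, Theorem~\ref{thm:inflation} is proved only for $d=2$. It rules out the usual energy approach to global existence, but it does not produce a singularity. Whether large two-dimensional flows with zero-gradient outflow exist for all times remains open.

\appendix

\section{Solvability of the resolvent problem}\label{app:existence}

We complete the proof of Theorem~\ref{thm:resolvent}. In Steps~1--3, $\lambda=\eps^{-2}$ is real and large. We first solve a symmetric reference problem and then correct its normal derivative at the outlet.

\emph{Step 1: the reference problem.} Equip $\calV_{\mathrm s}\coloneqq\{v\in\calV\mid v_\perp|_\Gamma=0\}$ with the norm $\|\cdot\|_\lambda$, and denote the dual norm by $\|\cdot\|_\lambda^*$. Let $\calR$ be the closed subspace of those functionals that vanish on all fields supported in $\{x_1>-3\ell/4\}$. For $r\in\calR+L^2(\Omega)$, let $v\in\calV_{\mathrm s}$ solve $a_\lambda(v,\cdot)=r$ on $\calV_{\mathrm s}$.

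Extend $v$ across $\Gamma$ with $v_1$ even and $v_\perp$ odd. The extension is solenoidal and belongs to $H^1$. For a solenoidal test field $\varphi$ in the doubled duct, let $\varphi^\sharp\coloneqq(\varphi_1,-\varphi_\perp)(-x_1,y)$. The form $a_\lambda(v,\varphi)$ on the doubled duct equals $a_\lambda(v,\varphi+\varphi^\sharp)$ on $Q$, and $\varphi+\varphi^\sharp$ restricts to an element of $\calV_{\mathrm s}$. Hence Lemma~\ref{lem:diff}\,(ii) applies with $J=(-3\ell/4,3\ell/4)$ and shows that $v\in\calZ$.

With $\rho=\vartheta(x_1/\eps)$, the field $G\coloneqq D_\rho v\in\calV$ agrees with $\partial_1v$ on $\Gamma$. If $r\in\calR$, then the reflected equation is homogeneous on $J\times\Sigma$. The lemma and the Sobolev embedding in $x_1$ then give
\[
	\sup_{x_1\in I}|\partial_1^jv(x_1)|_\lambda\le C\|r\|_\lambda^*\qquad\text{for }j\le2 .
\]
Since $v_\perp(0)=0$, both $|G(x_1)|_\lambda$ and $\|\partial_1G(x_1)\|_\Sigma\le\eps|\partial_1G(x_1)|_\lambda$ are bounded by $C\|r\|^*_\lambda$. As $G$ is supported in a layer of width $\eps$, we obtain
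\begin{equation}\label{eq:Gsmall}
	\|G\|_\lambda\le C\eps^{1/2}\|r\|_\lambda^*\qquad\text{for }r\in\calR .
\end{equation}

\emph{Step 2: the correction in the duct.} We construct a solenoidal field $U\in H^1(Q)$ that depends linearly on $G$, vanishes on the wall, has zero flux, and satisfies
\begin{equation}\label{eq:U}
	a_\lambda(U,\cdot)=0\ \text{ on }V(Q),\qquad\partial_1U\in G+V(Q),\qquad\|U\|_\lambda\le C\|G\|_\lambda .
\end{equation}
In this step, all forms and norms are taken over $Q$.

Let $W\in G+V(Q)$ solve $a_\lambda(W,\cdot)=0$ on $V(Q)$, and put $U^0\coloneqq\int_{-\ell}^{x_1}W\dd x_1$. Since $W(-\ell)=0$, the field $U^0$ is solenoidal. It has zero flux, and $\|U^0\|_\lambda\le C\|W\|_\lambda\le C\|G\|_\lambda$. It remains to choose the constant of integration in
\[
	\calC\coloneqq\Big\{\xi\in H^1_0(\Sigma)^d\ \Big|\ \int_\Sigma\xi_1\dd y=0,\ \Div_y\xi_\perp=0\Big\}.
\]

Fix $\eta\in C_c^\infty((-\ell,0))$ with integral one. For $\varphi\in V(Q)$, we have $\langle\varphi\rangle\coloneqq\int_{-\ell}^0\varphi\dd x_1\in\calC$. For $\xi\in\calC$, we have $E_\eta\xi\in V(Q)$ and $\langle E_\eta\xi\rangle=\xi$. Hence $\varphi-E_\eta\langle\varphi\rangle=\partial_1\Xi$ for some $\Xi\in V(Q)$, and $\nabla\Xi$ vanishes at both ends of the duct. Integration by parts gives $a_\lambda(U^0,\partial_1\Xi)=-a_\lambda(W,\Xi)=0$, that is,
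\[
	a_\lambda(U^0,\varphi)=a_\lambda\big(U^0,E_\eta\langle\varphi\rangle\big).
\]
By the Lax--Milgram lemma, there is $U^1\in\calC$ with $a_\lambda^\Sigma(U^1,\xi)=-a_\lambda(U^0,E_\eta\xi)$ for all $\xi\in\calC$, and $|U^1|_\lambda\le C\|U^0\|_\lambda$. Since $a_\lambda(U^1,\varphi)=a^\Sigma_\lambda(U^1,\langle\varphi\rangle)$, the field $U\coloneqq U^0+U^1$ satisfies \eqref{eq:U}.

\emph{Step 3: iteration.} Let $\zeta\coloneqq\vartheta(2x_1/\ell+5/4)$, which vanishes for $x_1\le-7\ell/8$ and equals one for $x_1\ge-3\ell/4$. For $r\in\calR+L^2(\Omega)$, with $v$ and $U$ as above, define
\[
	\Pi r\coloneqq v-E_\zeta U,\qquad(Kr)(\varphi)\coloneqq a_\lambda(E_\zeta U,\varphi)-a_\lambda(U,E_\zeta\varphi)\quad\text{for }\varphi\in\calV_{\mathrm s}.
\]
Then $\Pi r\in Y$ and $Kr\in\calR$. For $\varphi\in V$ we have $E_\zeta\varphi\in V(Q)$, so \eqref{eq:U} implies
\[
	a_\lambda(\Pi r,\cdot)=r-Kr\qquad\text{on }V.
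\]
By \eqref{eq:cutoff}, \eqref{eq:U}, and \eqref{eq:Gsmall}, the restriction of $K$ to $\calR$ has norm at most $C\eps^{1/2}$, which is less than one for large $\lambda$. Thus, for $f\in L^2(\Omega)$, the field
\[
	u\coloneqq\Pi f+\Pi\sum_{j\ge1}K^jf
\]
solves \eqref{eq:resolvent} with $F=0$.

\emph{Step 4: general data.} The a priori estimate \eqref{eq:resA} and a Neumann series show that the set of $\lambda$ for which \eqref{eq:resolvent} is solvable for all $(f,0)$ is open and closed in the connected set $\{\lambda\in\Lambda\mid|\lambda|\ge\lambda_0\}$. It is nonempty by Step~3, so it is the whole set.

Finally, let $F\in H_\theta$. Extend $F$ by zero to $\{x_1<0\}$, reflect it evenly across $\{x_1=0\}$, and mollify. By Friedrichs' lemma, this yields smooth $F_j$ with $F_j\to F$ in $H_\theta$. The fields $R_\lambda(f+\Div F_j)$ solve \eqref{eq:resolvent} with data $(f,F_j)$. By the a priori estimate \eqref{eq:resC}, they converge in $Y$ to a solution with data $(f,F)$. \qed

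\end{document}
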